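\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Level Estimation for Change Point Detection and Clustering:\\ The Exponential Price of Unknown Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the levels of a piecewise constant signal can be estimated when it has many segments but few distinct values. With $N$ Gaussian observations, $k$ segments and $h$ levels, one segment of average length gives its level to accuracy $\sigma\sqrt{k/N}$. If the change points are known, pooling the segments improves this by the finite mixture factor $k^{-1/(4h-2)}$, in Wasserstein distance and without any separation condition. We show that for unknown change points and $k=N^\alpha$, $0<\alpha<1$, the best factor is $k^{-1/\kappa}$ with $\kappa$ exponential in $h$: asymptotically it lies between $c_\alpha2^{h/7}$ and $4^{h+1}$. A polynomial loss is already present with four levels. For balanced levels with comparable gaps we determine the minimax risk up to constants. It can be far from parametric even when a typical segment is easy to classify.
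\end{abstract}

\section{Introduction}

Copy number profiles, ion channel currents and electricity prices are often described as noisy step signals that keep returning to a few values. The positions of the jumps vary from one recording to the next. The values themselves, and the share of time spent at each, describe the underlying system and are often the main object of interest.

The use of recurring values in segmentation goes back at least to \citet{GM03} and \citet{Picard07}. \citet{Mazhar19} treated joint change point detection and clustering as model selection over partitions. For $k$ segments and a fixed number of levels, their Corollary~6.1 bounds the root mean square error by a multiple of $\sigma\sqrt{k\ln(eN/k)/N}$. Segmentation without clustering achieves the same order. Yet a level that is visited many times should be known much better than the mean of any single segment. How much better?

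Finite mixtures suggest an answer. If the segments are known and equally long, their averages behave like $k$ observations from a Gaussian mixture with $h$ components. The optimal Wasserstein rate for such a mixture is $k^{-1/(4h-2)}$ \citep{HK18,WY20}. For two symmetric levels that switch according to a Markov chain, \citet{ZW22} and \citet{KN24} obtain optimal rates, up to at most logarithms, by averaging over blocks comparable to a typical segment. One might therefore expect unknown change points to cost little. We show that this fails when the only restriction on them is their number.

Three neighbouring lines of work concern different models or losses. \citet{BHM18} recover finite alphabet step signals with a minimal segment length, and \citet{Pham26} give separation-dependent bounds for Gaussian hidden Markov models. \citet{GIZ26} track a signal with separated recurring values online, under a pointwise loss, and stress that missed short segments bias pooled averages. Finally, \citet{CDRV21} and \citet{KG24} estimate a baseline mean when some observations are shifted by unknown amounts, with no time structure and no limit on the number of distinct shifts.

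\textbf{Main contribution}: To our knowledge, the minimax risk for the levels has not been studied in this model. We prove that pooling always gains a power of $k$ over the bound above (Theorem~\ref{thm:upper}). We also prove that the best exponent is exponentially small in $h$ (Theorem~\ref{thm:lower}), whereas any known segmentation allows the exponent $1/(4h-2)$ (Theorem~\ref{thm:known}). For balanced levels with comparable gaps we find the exact order of the risk at every noise level (Theorem~\ref{thm:sep}).

\textbf{Structure of the paper}: Sections~2 and~3 give the problem and the notation. Section~4 presents an estimator and bounds its risk, Section~5 contains the lower bounds, and Section~6 treats separated levels. Proofs are in Appendices A--D.

\section{Problem formulation}

We observe
\begin{equation}
Y_i=f_i^*+\epsilon_i,\qquad i\in\llbracket1,N\rrbracket:=\{1,\dots,N\},
\end{equation}
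where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The \emph{segments} of a vector are its maximal intervals of constancy, and its \emph{levels} are its distinct values. We assume that $f^*$ belongs to the set $\mathcal F$ of vectors with at most $k\le N$ segments and at most $h\ge2$ levels. In the notation of \citet{Mazhar19}, $k=d''+1$ and $h=d'+1$. The numbers $\sigma$, $k$ and $h$ are known.

The levels and the relative sizes of their clusters form the \emph{level distribution}
\[
\mu_f:=\frac1N\sum_{i=1}^N\delta_{f_i}.
\]
As is usual for mixtures, we measure errors by the Wasserstein distance $W_1(\mu,\mu')=\int|F_\mu-F_{\mu'}|$, where $F_\mu$ is the distribution function of $\mu$. A level that occupies a fraction $w$ of the sample lies within $W_1(\hat\mu,\mu_{f^*})/w$ of the support of $\hat\mu$. The quantity we study is
\begin{equation}
\mathcal R(N,k,h):=\inf_{\hat\mu}\sup_{f^*\in\mathcal F}\E_{f^*}W_1(\hat\mu,\mu_{f^*}).
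\end{equation}
Estimators may be randomized. This does not change $\mathcal R$, because $W_1$ is convex.

\section{Preliminaries and notation}

Positive constants $c,C$ depend only on $h$ unless stated otherwise, and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. Put $\|f\|_N^2:=N^{-1}\sum_if_i^2$ and
\[
\varrho:=\sigma\sqrt{k/N},\qquad \bar\varrho:=\varrho\sqrt{\ln(eN/k)}.
\]
Thus $\varrho$ is the standard error of the mean of a segment of average length. Since $W_1(\mu_f,\mu_g)\le\|f-g\|_N$, estimating the whole signal gives $\mathcal R\le C\bar\varrho$. Constant signals give $\mathcal R\ge c\sigma/\sqrt N=c\varrho k^{-1/2}$.

Let $\bar f_{t,L}$ be the average of $f$ over the window $\{t,\dots,t+L-1\}$, with indices taken modulo $N$. A vector $f\in\mathcal F$ changes at most $k$ times around the cycle. Hence the fraction of these windows on which it is not constant is at most
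\begin{equation}\label{eq:pi}
\pi_L:=(L-1)k/N.
\end{equation}

From $Y$ we can generate $r$ independent \emph{copies} $Y^{(j)}\sim\mathcal N(f^*,r\sigma^2I_N)$. To do so, draw independent vectors $\zeta^{(j)}\sim\mathcal N(0,r\sigma^2I_N)$, let $\bar\zeta$ be their average, and set $Y^{(j)}=Y+\zeta^{(j)}-\bar\zeta$.

\medskip
\textbf{Example 1.} \emph{Cut the sample into cells of length $L$. Give each cell the value $\Delta$ with probability $\eta$, and the value $0$ otherwise. This signal has the same expectation as the constant $\eta\Delta$ and about $2\eta N/L$ change points. A budget of $k$ segments therefore allows $L$ of order $\eta N/k$. The smaller the shift to be imitated, the shorter and less visible the excursions can be.}

\section{Nested windows and upper bound for the risk}

Long windows reduce the noise, but a window containing a change point has an average that need not be a level. We combine windows of very different lengths, so that the short ones cancel most of the bias of the long ones.

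Let $r:=2h-1$ and $\beta:=k^{-4^{-h-1}}$, and define
\begin{equation}\label{eq:L}
L_j:=\big\lceil\beta^{\,2^{r-j+3}-2}\,N/k\big\rceil,\qquad j\in\llbracket1,r\rrbracket.
\end{equation}
Let $\psi(x):=\E\sign(x+Z)$ with $Z\sim\mathcal N(0,1)$. For $0\le m\le r$ and $y\in\mathbb R^r$ put
\[
\hat U(m,y):=\frac1N\sum_{t=1}^N\prod_{j=1}^m\sign\big(\bar Y^{(j)}_{t,L_j}-y_j\big),\qquad
U_f(m,y):=\frac1N\sum_{t=1}^N\prod_{j=1}^m\psi\Big(\frac{\bar f_{t,L_j}-y_j}{\sigma\sqrt{r/L_j}}\Big).
\]
Then $\E\hat U=U_{f^*}$. We write $\|\cdot\|_\infty$ for the supremum over $(m,y)$.

\begin{algorithm}[h]
\caption{Nested Window Estimator}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the least squares fit $\tilde f$ to $Y$ with at most $k$ segments.
\STATE Generate $r$ copies of $Y$ and form $\hat U$ with the lengths \eqref{eq:L}.
\STATE Choose $\hat f\in\mathcal F$ minimizing $\Crit(g):=\sqrt k\,\|\hat U-U_g\|_\infty+\|\tilde f-g\|_N/\bar\varrho$.
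\STATE Return $\hat\mu:=\mu_{\hat f}$.
\end{algorithmic}
\end{algorithm}

Step~1 is the first dynamic programming pass of \citet{Mazhar19}. It serves only to control levels that are far apart. The minimum in Step~3 exists because $\Crit$ is continuous and coercive on the closed set $\mathcal F$. We do not claim that it can be computed efficiently.

\begin{theorem}[Unknown change points]\label{thm:upper}
For all $k\le N$ and $f^*\in\mathcal F$, Algorithm~\ref{alg} satisfies
\[
\E W_1(\hat\mu,\mu_{f^*})\le C\sigma\sqrt{\frac{k\ln(eN/k)}N}\;k^{-4^{-h-1}}.
\]
\end{theorem}
\begin{proof}See Appendix~B.\end{proof}

The proof adapts the Newton interpolation argument of \citet{WY20}, with a different window for each factor. It also yields the benchmark against which we measure the cost of unknown change points.

\begin{theorem}[Known change points]\label{thm:known}
Suppose we are given a partition of $\llbracket1,N\rrbracket$ into at most $k$ intervals on which $f^*\in\mathcal F$ is constant. Then some estimator satisfies $\E W_1(\hat\mu,\mu_{f^*})\le C\varrho\,k^{-1/(4h-2)}$.
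\end{theorem}
\begin{proof}See Appendix~B.\end{proof}

\section{Lower bounds for the risk}

The exponential dependence on $h$ in Theorem~\ref{thm:upper} cannot be avoided.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] Let $h=a+b$ with integers $a,b\ge1$, and let $k\le N^{3/4}$. For every $\varepsilon>0$,
\[
\mathcal R(N,k,h)\ge c_{h,\varepsilon}\,\varrho\,k^{-\frac1{(2a-1)(b+2)}-\varepsilon}.
\]
\item[(b)] Let $p\ge8$ and $J\ge0$ be integers with $h\ge7J+p+1$, and let $k\le N^{p/(p+4)}$. Then
\[
\mathcal R(N,k,h)\ge c\,\varrho\,k^{-2^{-J}}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~C.\end{proof}

Taking $b=1$ in (a) gives the denominator $6h-9$, which exceeds $4h-2$ for $h\ge4$. So unknown change points cost a power of $k$ from four levels on. Part (b) gives our main conclusion.

\begin{corollary}\label{cor:main}
Fix $\alpha\in(0,1)$ and put $p:=\max\{8,\lceil4\alpha/(1-\alpha)\rceil\}$. For $k=\lfloor N^\alpha\rfloor$, define $\gamma_N$ by $\mathcal R(N,k,h)=\sigma\sqrt{k/N}\,k^{-\gamma_N}$. Then for every $h\ge2$,
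\[
4^{-h-1}\le\liminf_{N\to\infty}\gamma_N\le\limsup_{N\to\infty}\gamma_N\le2^{\,1-(h-p)/7}.
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower}(b) with $J=\lfloor(h-p-1)/7\rfloor$. If $h\le p$, use $\mathcal R\ge c\varrho k^{-1/2}$ instead of the latter.
\end{proof}

The lower bounds compare two priors with nearly equal moments, a device from functional estimation \citep{LNS99}. The new step is an iteration of Example~1. A small shift is hidden by short excursions to a few other levels. This leaves a much smaller discrepancy, which can be corrected on much rarer stretches of the signal. Being rarer, these stretches can afford many more change points, and so they hide the discrepancy with shorter and taller excursions. Each round uses seven new levels and squares the discrepancy.

The signals used for (b) are bounded by $\sigma$, and the bound holds even if a set of $h$ points containing all the levels is revealed. Under each prior a single level fills almost the whole sample. It is this dominant level that cannot be identified.

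\section{Exact rate for separated levels}

The construction above uses levels of very different magnitudes. When all gaps are comparable, the risk can be determined up to constants.

Fix $B\ge h$. In this section and in Appendix~D, constants may also depend on $B$. Let $\mathcal A_\Delta$ be the set of distributions with exactly $h$ atoms, all in $[-B\Delta,B\Delta]$, at least $\Delta$ apart, and each of mass at least $1/(2h)$. Let $\mathcal R_\Delta$ be the minimax $W_1$ risk over $\{f\in\mathcal F:\mu_f\in\mathcal A_\Delta\}$. Define
\begin{align*}
V(L)&:=\frac{\sigma}{\Delta\sqrt N}\Big(1+\frac{\sigma^2}{L\Delta^2}\Big)^{\frac{h-1}2}\Big(1+\frac{k\sigma^2}{N\Delta^2}\Big)^{\frac{h-1}2},\\
\varepsilon^*&:=\min\Big\{1,\ \min_{L\in\llbracket1,N\rrbracket}\big(\pi_L+V(L)\big)\Big\}.
\end{align*}

Two windows now suffice. Rescale the data so that $\Delta=1$. Let $L$ attain the inner minimum, and let $L':=\lceil c_0N/k\rceil$ for a small constant $c_0$. For a polynomial $P$, let $P_L(y):=\E P(y+\mathrm i\zeta)$ with $\zeta\sim\mathcal N(0,2\sigma^2/L)$. This is the unbiased Hermite estimator of $P(x)$ from an observation $y\sim\mathcal N(x,2\sigma^2/L)$. Using two copies of $Y$, put
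\[
\hat H(P,Q):=\frac1N\sum_{t=1}^NP_L\big(\bar Y^{(1)}_{t,L}\big)\,Q_{L'}\big(\bar Y^{(2)}_{t,L'}\big).
\]
Let $\omega_\mu$ be the monic polynomial whose roots are the atoms of $\mu$, and take
\begin{equation}\label{eq:sepest}
\hat\mu\in\arg\min_{\mu\in\mathcal A_1}\ \max_{0\le j<h}\Big\{|\hat H(\omega_\mu,x^j)|+\Big|\hat H(x^j,1)-\int x^jd\mu\Big|\Big\}.
\end{equation}
The short window checks whether the signal sits at a root of $\omega_\mu$. The long window acts as an instrumental variable that indicates the current level. The statistics take $\mathcal O(N)$ operations to compute, and the remaining problem has only $2h-1$ variables.

\begin{theorem}\label{thm:sep}
There is $k_0=k_0(h)$ such that $\mathcal R_\Delta\asymp\Delta\,\varepsilon^*$ for all $k_0\le k\le N$ and all $\Delta,\sigma>0$. The estimator \eqref{eq:sepest} attains this rate. The same statements hold for the loss $\max_j|\hat\theta_j-\theta_j|$, where $\theta_1<\dots<\theta_h$ are the levels.
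\end{theorem}
\begin{proof}See Appendix~D.\end{proof}

\begin{corollary}\label{cor:sep}
If $k\ge k_0$ and $\Delta\ge\sigma\sqrt{k/N}$, then
\[
\mathcal R_\Delta\asymp\frac\sigma{\sqrt N}\bigg(1+\min\Big\{\frac\sigma\Delta,\ \Big(\frac{k\sigma}{\Delta\sqrt N}\Big)^{\frac1{h+1}}\Big\}\bigg)^{h-1}.
\]
In this range the risk is of order $\sigma/\sqrt N$ if and only if $\Delta$ is at least of order $\sigma\min\{1,k/\sqrt N\}$.
\end{corollary}
\begin{proof}See Appendix~D.\end{proof}

A segment of average length is easy to classify once $\Delta\gg\sigma\sqrt{k/N}$, but the parametric rate can require a much larger gap. For example, with $h=2$ and $\Delta=\sigma\sqrt{k/N}$ the risk is of order $\sigma k^{1/6}/\sqrt N$. If two symmetric levels at this gap switch as a Markov chain with flip probability $k/N$, the risk is only of order $\sigma/\sqrt N$ \citep[Theorem~1]{ZW22}.

\section{Conclusions}

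Clustering segments always improves the estimation of their levels by a power of $k$. With known change points the exponent $1/(4h-2)$ is attainable. With unknown change points and $k=N^\alpha$, the best exponent is $2^{-\Theta(h)}$. For separated levels the exact rate comes from balancing the fraction of windows that straddle a change against the variance of a polynomial of degree $h$.

Some questions remain open. Corollary~\ref{cor:main} places the base of the exponential between $2^{1/7}$ and $4$ without identifying it, and part (b) of Theorem~\ref{thm:lower} improves on part (a) only for large $h$. Without separation, we have not determined whether unknown change points cost a power of $k$ for $h=2$ or $h=3$. Adaptation to $k$ and an efficient version of Algorithm~\ref{alg} would also be of interest.

\begin{thebibliography}{99}

\bibitem[Behr et~al.(2018)]{BHM18}
M.~Behr, C.~Holmes, and A.~Munk. Multiscale blind source separation. \emph{The Annals of Statistics}, 46:711--744, 2018.

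\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Carpentier et~al.(2021)]{CDRV21}
A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{The Annals of Statistics}, 49:272--294, 2021.

\bibitem[Doss et~al.(2023)]{Doss23}
N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{The Annals of Statistics}, 51:62--95, 2023.

\bibitem[Gafni et~al.(2026)]{GIZ26}
T.~Gafni, G.~Iyengar, and A.~Zeevi. Data reuse in non-stationary learning. \emph{arXiv:2610.10340}, 2026.

\bibitem[Gionis and Mannila(2003)]{GM03}
A.~Gionis and H.~Mannila. Finding recurrent sources in sequences. In \emph{Proceedings of RECOMB}, 2003.

\bibitem[Heinrich and Kahn(2018)]{HK18}
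P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{The Annals of Statistics}, 46:2844--2870, 2018.

\bibitem[Karagulyan and Ndaoud(2024)]{KN24}
V.~Karagulyan and M.~Ndaoud. Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. \emph{arXiv:2406.12446}, 2024.

\bibitem[Kotekal and Gao(2024)]{KG24}
S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. \emph{arXiv:2401.06350}, 2024.

\bibitem[Lepski et~al.(1999)]{LNS99}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Mazhar et~al.(2019)]{Mazhar19}
O.~Mazhar, C.~R. Rojas, C.~Fischione, and M.~R. Hesamzadeh. Bayesian model selection for change point detection and clustering. \emph{arXiv:1912.01308}, 2019.

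\bibitem[Nelson(1973)]{Nelson73}
E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem[Pham et~al.(2026)]{Pham26}
T.~Pham, D.~Le, A.~Rinaldo, and N.~Ho. The statistical geometry of latent recovery in hidden Markov models. \emph{arXiv:2611.00680}, 2026.

\bibitem[Picard et~al.(2007)]{Picard07}
F.~Picard, S.~Robin, E.~Lebarbier, and J.-J. Daudin. A segmentation/clustering model for the analysis of array CGH data. \emph{Biometrics}, 63:758--766, 2007.

\bibitem[Wu and Yang(2020)]{WY20}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{The Annals of Statistics}, 48:1981--2007, 2020.

\bibitem[Zhang and Weinberger(2022)]{ZW22}
Y.~Zhang and N.~Weinberger. Mean estimation in high-dimensional binary Markov Gaussian mixture models. \emph{arXiv:2206.02455}, 2022.

\end{thebibliography}

\appendix

\section*{Appendix A: Normal Mixtures}
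\stepcounter{section}

Let $E_M$ be the space of functions on $[0,1]$ that are constant on each of $M$ equal cells, with the $L^2$ inner product. Take $g\in E_M$ and a block of $M$ observations whose means are the values of $\sigma\tau M^{-1/2}g$. Observing this block is equivalent to observing $\tau g+Z$, where $Z$ is standard Gaussian in $E_M$. We write $P_{\Pi,\tau}$ for the law of $\tau g+Z$ when $g\sim\Pi$.

All priors and signed measures on $E_M$ have finite support. For a signed measure $\Lambda$, let $|\Lambda|$ be its total variation norm and $T_d(\Lambda):=\int g^{\otimes d}\,d\Lambda$ its moment tensor of order $d$. As in \citet{Doss23}, we compare mixtures through these tensors. Put
\[
\|\Lambda\|_{(\tau)}^2:=\iint e^{\tau^2\inner g{g'}}d\Lambda(g)\,d\Lambda(g')=\sum_{d\ge0}\frac{\tau^{2d}}{d!}\|T_d(\Lambda)\|^2.
\]
This norm increases with $\tau$. If $T_d(\Lambda)=0$ for all $d\le D$, then
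\begin{equation}\label{eq:scale}
\|\Lambda\|_{(\tau u)}\le\tau^{D+1}\|\Lambda\|_{(u)},\qquad 0<\tau\le1,\ u>0.
\end{equation}

\begin{lemma}\label{lem:div}
For priors $\Pi,\Pi'$ we have $\TV(P_{\Pi,\tau},P_{\Pi',\tau})\le\|\Pi-\Pi'\|_{(\tau)}$. If both are supported in $\{\|g\|\le R\}$, then
\[
\KL(P_{\Pi',\tau},P_{\Pi,\tau})\le e^{3\tau^2R^2/2}\,\|\Pi-\Pi'\|_{(2\tau)}^2.
\]
\end{lemma}
\begin{proof}
Let $\ell_{\Lambda,\tau}(z):=\int e^{\tau\inner gz-\tau^2\|g\|^2/2}d\Lambda(g)$, and take $L^q$ norms under the law of $Z$. The density of $P_{\Pi,\tau}$ with respect to this law is $\ell_{\Pi,\tau}$, and $\|\ell_{\Lambda,\tau}\|_{L^2}=\|\Lambda\|_{(\tau)}$. This proves the first claim. For the second, the Cauchy--Schwarz inequality gives
\[
\KL\le\chi^2\le\|\ell_{\Pi-\Pi',\tau}\|_{L^4}^2\,\|1/\ell_{\Pi,\tau}\|_{L^2}.
\]
By Jensen's inequality the last factor is at most $e^{3\tau^2R^2/2}$. The Ornstein--Uhlenbeck operator with correlation $1/2$ maps $\ell_{\Lambda,2\tau}$ to $\ell_{\Lambda,\tau}$. It is a contraction from $L^2$ to $L^4$, because $1/2\le1/\sqrt3$ \citep{Nelson73}.
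\end{proof}

For a distribution $\nu$ on $\mathbb R$ and a divisor $m$ of $M$, let $\nu^{[m]}$ be the law of a function whose values on $m$ equal cells are independent with law $\nu$.

\begin{lemma}\label{lem:prod}
Let $\nu,\nu'$ be distributions on $[-R,R]$ whose moments of order less than $p$ agree, and whose moments of each order $j$ differ by at most $tR^j$. Then $\|\nu^{[m]}-\nu'^{[m]}\|_{(2)}^2\le C_R\,t^2m^{1-p}$.
\end{lemma}
\begin{proof}
Define $v\in\ell^2$ by $v_j=(4/m)^{j/2}\int x^jd\nu/\sqrt{j!}$ for $j\ge0$, and define $v'$ likewise. The norm in question is $\|v^{\otimes m}-v'^{\otimes m}\|$. The vector $z=v'-v$ has $z_0=0$ and $\|z\|^2\le C_Rt^2m^{-p}$. Any $u$ on the segment from $v$ to $v'$ has $u_0=1$ and $\|u\|^2\le1+C_R/m$, so $\inner zu^2\le C_R\|z\|^2/m$. The derivative of $u^{\otimes m}$ in the direction $z$ therefore has squared norm
\[
m\|z\|^2\|u\|^{2m-2}+m(m-1)\inner zu^2\|u\|^{2m-4}\le C_R\,m\|z\|^2.
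\]
Integrating along the segment gives the claim.
\end{proof}

We use Le Cam's method in the following standard form.

\begin{lemma}\label{lem:lecam}
Let $\mathcal G^+,\mathcal G^-$ be subsets of a class of signals, with $W_1(\mu_f,\mu_g)\ge d$ for all $f\in\mathcal G^+$ and $g\in\mathcal G^-$. Suppose two priors give probability at least $7/8$ to $\mathcal G^+$ and $\mathcal G^-$ respectively, and the resulting laws of $Y$ are within total variation $1/2$. Then the minimax risk over the class is at least $d/16$.
\end{lemma}
\begin{proof}
An estimator defines a test by choosing the nearer of the two sets. The two error probabilities sum to at least $1/2$. They also sum to at most $1/4+2\sup_fP_f(W_1(\hat\mu,\mu_f)\ge d/2)$.
\end{proof}

\section*{Appendix B: Nested Windows}
\stepcounter{section}

\begin{lemma}\label{lem:stoch}
We have $\E\Crit(f^*)^2\le C$.
\end{lemma}
\begin{proof}
A window of length $L_r$ meets at most $2L_r-2$ others. So the indices $t$ split into fewer than $2L_r$ classes within which the vectors $(\bar Y^{(j)}_{t,L_j})_{j\le r}$ are independent. With the convention $\sign0=-1$, each product of signs is a fixed linear combination of indicators of orthants. Orthants in $\mathbb R^r$ have VC dimension $r$. By the VC maximal inequality and bounded differences \citep[Chapters~3 and~13]{BLM13}, the supremum of the centred sum over a class of size $n$ has $L^2$ norm at most $C\sqrt n$. Summing over the classes gives
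\[
\E\|\hat U-U_{f^*}\|_\infty^2\le CL_r/N\le C/k.
\]

Next, $\|\tilde f-f^*\|_2\le2\max_V\|\mathbb P_V\epsilon\|_2$, where $\mathbb P_V$ denotes orthogonal projection and $V$ is spanned by $f^*$ and the indicators of a partition into $k$ intervals. There are at most $(eN/k)^k$ such spaces, each of dimension at most $k+1$. Gaussian concentration and a union bound give $\E\|\tilde f-f^*\|_N^2\le C\bar\varrho^2$.
\end{proof}

For $f,g\in\mathcal F$, let $S$ be the set of all their levels, so that $|S|\le2h$. A \emph{gap} is an open interval between consecutive points of $S$. On a gap, $|F_{\mu_f}-F_{\mu_g}|$ has a constant value $w$. If the gap has length $d$, then $|f_i-g_i|\ge d$ for at least $wN$ indices. Its contribution to $W_1(\mu_f,\mu_g)$ is therefore
\begin{equation}\label{eq:gap}
dw\le\|f-g\|_N\sqrt w.
\end{equation}

\begin{lemma}\label{lem:comp}
Let $\gamma>0$ satisfy $a_j:=\gamma\sqrt{L_j/r}/\sigma\le1$ for all $j$. On every gap of length at least $\gamma$,
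\[
w\le C\bigg(\frac{\|U_f-U_g\|_\infty}{a_1\cdots a_r}+\sum_{j=1}^r\frac{\pi_{L_j}}{a_j\cdots a_r}\bigg).
\]
\end{lemma}
\begin{proof}
Rescale so that $\gamma=1$, and split $S$ into groups at all gaps of length at least $1$. It suffices to bound $|\mu_f(G)-\mu_g(G)|$ for each group $G$. The convex hull $I$ of $G$ has length at most $2h$, and every other point of $S$ is at distance at least $1$ from $I$.

List $S=\{y_1,\dots,y_s\}$ in order of decreasing distance from $I$, so that $G=\{y_{q+1},\dots,y_s\}$ for some $q$. For $j,m\le s-1\le r$, put
\[
\psi_j(x):=\psi(a_j(x-y_j)),\qquad\Psi_m:=\psi_1\cdots\psi_m,\qquad
b_j:=\begin{cases}|\psi_j(y_s)|,&j\le q,\\ a_j,&j>q.\end{cases}
\]
Since $|\psi(u)|\asymp\min\{|u|,1\}$, we have $b_j\ge ca_j$. Let $l>j$. If $j\le q$, the ordering gives $|y_l-y_j|\le(2h+2)|y_s-y_j|$. If $j>q$, then $|y_l-y_j|\le2h$. In both cases $|\psi_j(y_l)|\le Cb_j$. As $\Psi_m$ vanishes at $y_1,\dots,y_m$, it follows that
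\begin{equation}\label{eq:Psi}
\max_S|\Psi_m|\le Cb_1\cdots b_m.
\end{equation}

\emph{Interpolation.} We claim that
\begin{equation}\label{eq:newton}
\mathbf 1_G=\sum_{m=q}^{s-1}c_m\Psi_m\ \text{ on }S,\qquad|c_m|\le\frac C{b_1\cdots b_m}.
\end{equation}
On $I$ define $\phi_q=1/\Psi_q$, $c_m=\phi_m(y_{m+1})$ and $\phi_{m+1}=(\phi_m-c_m)/\psi_{m+1}$, extended by continuity. Then $1=\sum_{m=q}^{s-2}c_m\Psi_m+\phi_{s-1}\Psi_{s-1}$ on $I$. The last term equals $c_{s-1}\Psi_{s-1}$ on $G$, and every $\Psi_m$ with $m\ge q$ vanishes on $S\setminus G$. This proves the identity.

To bound $c_m$, we show that every derivative of $b_1\cdots b_m\phi_m$ is bounded on $I$ by a constant depending only on $h$ and its order. Consider first $m=q$. For $j\le q$ and $x\in I$ we have $|\psi_j(x)|\asymp b_j$ and $|x-y_j|\ge1$. The inequality $|u^i\psi^{(i)}(u)|\le C_i|\psi(u)|$ then gives $|\psi_j^{(i)}(x)|\le C_ib_j$, which settles this case. The induction step follows from
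\[
b_{m+1}\phi_{m+1}(x)=\frac u{\psi(u)}\int_0^1\phi_m'\big(y_{m+1}+v(x-y_{m+1})\big)\,dv,\qquad u=a_{m+1}(x-y_{m+1}),
\]
because $u/\psi(u)$ is smooth and $a_{m+1}\le1$.

\emph{Bias.} Compare the $t$-th summand of $U_f(m,y)$ with $\Psi_m(f_t)$. They are equal unless $f$ is nonconstant on one of the first $m$ windows starting at $t$. If the first such window is the $j$-th, both are at most $|\Psi_{j-1}(f_t)|$ in modulus, since $|\psi|\le1$. By \eqref{eq:pi} and \eqref{eq:Psi},
\[
\Big|U_f(m,y)-\int\Psi_m\,d\mu_f\Big|\le C\sum_{j\le m}\pi_{L_j}b_1\cdots b_{j-1}.
\]
The same holds for $g$. Combining these bounds with \eqref{eq:newton}, $b_j\ge ca_j$ and $a_j\le1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Xi:=1+2\Crit(f^*)$, so that $\E\Xi^2\le C$ by Lemma~\ref{lem:stoch}. Since $\Crit(\hat f)\le\Crit(f^*)$,
\[
\|U_{\hat f}-U_{f^*}\|_\infty\le\Xi k^{-1/2},\qquad\|\hat f-f^*\|_N\le\Xi\bar\varrho.
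\]
Apply Lemma~\ref{lem:comp} to $f^*$ and $\hat f$ with $\gamma=\beta\varrho$. We have $a_j\le1$ because $L_j\le2N/k$ and $r\ge3$. By \eqref{eq:L}, $a_j\ge c\beta^{2^{r-j+2}}$, and hence
\[
a_j\cdots a_r\ge c\beta^{2^{r-j+3}-4},\qquad\pi_{L_j}\le\beta^{2^{r-j+3}-2}.
\]
Also $k^{-1/2}=\beta^{2^{r+2}}$. Thus $w\le C\Xi\beta^2$ on every gap of length at least $\beta\varrho$. By \eqref{eq:gap}, each such gap contributes at most $C\Xi^{3/2}\beta\bar\varrho$ to $W_1$. The shorter gaps contribute at most $2h\beta\varrho$ in total. Taking expectations gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
First let $k=N$ and use Algorithm~\ref{alg}. Then $L_j=1$, $\pi_{L_j}=0$ and $\bar\varrho=\sigma$. On a gap of length $d$, Lemma~\ref{lem:comp} with $\gamma=\min\{d,\sigma\}$ gives $w\le C\Xi N^{-1/2}(\sigma/\gamma)^r$. If $d\le\sigma$, then $dw\le dw^{1/r}\le C\Xi\sigma N^{-1/(2r)}$. If $d>\sigma$, then \eqref{eq:gap} gives $dw\le C\Xi^{3/2}\sigma N^{-1/4}$. Since $2r=4h-2$, the risk is at most $C\sigma N^{-1/(4h-2)}$.

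For general $k$, let $M$ be the largest power of two not exceeding $N/k$. Cut each given interval into pieces of length $M$ and a remainder. Cut the remainder according to the binary expansion of its length. For each $L\in\{1,2,4,\dots,M\}$ this gives $k_L\le2k$ pieces of length $L$.

The averages of $Y$ over the pieces of length $L$ are independent, have variance $\sigma^2/L$, and have at most $h$ distinct means. Apply the case already proved to each nonempty group, and mix the estimates with weights $k_LL/N$. By convexity of $W_1$, the risk is at most
\[
C\sum_L\frac{k_LL}N\,\frac\sigma{\sqrt L}\,k_L^{-1/(4h-2)}\le C\frac{\sigma\sqrt M}N\,k^{1-1/(4h-2)}\le C\varrho\,k^{-1/(4h-2)}.\qedhere
\]
\end{proof}

\section*{Appendix C: Lower Bounds}
\stepcounter{section}

Since $\mathcal R\ge c\varrho k^{-1/2}$, we may assume $k\ge64$. Let $M$ be the power of two in $[64N/k,128N/k)$, and let $K:=\lceil N/M\rceil\le k/32$. In this appendix $\beta$ is a free parameter.

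\begin{lemma}\label{lem:red}
Let $\Pi^+,\Pi^-$ be priors on $E_M$, and let $S^+,S^-\subset\mathbb R$ be at distance at least $\beta$. Assume that:
\begin{itemize}
\item[(i)] under each prior, $g$ takes its values in a fixed set of at most $h$ points, and its expected number of segments is at most $2$;
\item[(ii)] under $\Pi^\pm$, with probability at least $0.99$, $g$ is a constant belonging to $S^\pm$;
\item[(iii)] $\TV(P_{\Pi^+,\tau}^{\otimes K},P_{\Pi^-,\tau}^{\otimes K})\le1/2$.
\end{itemize}
Then $\mathcal R\ge c\beta\tau\varrho$.
\end{lemma}
\begin{proof}
Concatenate $K$ independent blocks $\sigma\tau M^{-1/2}g$ and keep the first $N$ entries. By Markov's inequality, there are more than $k$ segments with probability at most $1/16$. Likewise, more than a quarter of the entries lie outside $\sigma\tau M^{-1/2}S^\pm$ with probability at most $1/25$. Outside these events, any coupling of the two level distributions moves mass at least $1/2$ by at least $\sigma\tau\beta M^{-1/2}$. Apply Lemma~\ref{lem:lecam}.
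\end{proof}

Fix an integer $D\ge1$, on which constants may now depend. Write $\Lambda\equiv\Lambda'$ if the moment tensors agree up to order $D$. We need one extrapolation identity. Let $\Pi_t$ be a product, over a collection of cells, of signed measures of mass one that depend affinely on $t$. Each entry of $T_d(\Pi_t)$ involves at most $d$ cells, so it is a polynomial in $t$ of degree at most $d$. For any $t_0>0$, Lagrange interpolation gives
\begin{equation}\label{eq:extra}
\Pi_1\equiv\sum_{i=0}^D\kappa_i\,\Pi_{it_0/D},
\end{equation}
where the $\kappa_i$ depend only on $D$ and $t_0$, and not on the number of cells.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $D\ge1/\varepsilon$. Let $m$ be the largest power of two not exceeding $k^{1/(b+2)}$. Then $m\le k^{1/3}\le N/k\le M$. With a small constant $c_1$ to be chosen, put
\[
q:=2a-1,\qquad\eta:=c_1/m,\qquad\beta:=\eta^{1/q},\qquad\tau:=c_1k^{-1/D}.
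\]
Let $\Theta^+$ and $\Theta^-$ be the laws of the constant function $\beta u$, where $u$ is Binomial$(q,1/2)$ conditioned to be even or odd respectively. Their supports $S^\pm$ have $a$ points each and are at distance $\beta$.

The moments of $\Theta^+$ and $\Theta^-$ of order less than $q$ agree, so those of order at most $D$ differ by at most $C\eta$. Solving a fixed Vandermonde system gives
\[
\Theta^+-\Theta^-\equiv\sum_vc_v\delta_{v\mathbf 1},\qquad\sum_v|c_v|\le C\eta,
\]
where $v$ ranges over $\{0,1/D,\dots,1\}$.

Let $w$ be uniform on $\{0,1,\dots,b\}$ and put $\nu_{v,t}:=(1-t)w+t\delta_v$, so that $\nu_{v,1}^{[m]}=\delta_{v\mathbf 1}$. Apply \eqref{eq:extra} and separate the terms by sign. This gives $\Theta^++\Gamma^+\equiv\Theta^-+\Gamma^-$, where $\Gamma^\pm$ are nonnegative combinations of measures $\nu_{v,t}^{[m]}$ with $t\le t_0$. They have a common mass $\gamma\le C\eta$.

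Now replace each $\nu_{v,t}$ by the measure with the same moments up to order $b$ that is supported on $\{0,1,\dots,b\}$ for $\Gamma^+$, and on $\{\beta,1,\dots,b\}$ for $\Gamma^-$. At $t=\beta=0$ all its weights equal $1/(b+1)$. It is therefore a distribution once $t_0$ and $c_1$ are small. Call the results $\tilde\Gamma^\pm$, and set
\[
\Pi^\pm:=(\Theta^\pm+\tilde\Gamma^\pm)/(1+\gamma).
\]
These priors use only the values $S^\pm\cup\{1,\dots,b\}$, and the expected number of segments is at most $1+\gamma m\le1+Cc_1$. By \eqref{eq:scale} and Lemma~\ref{lem:prod} with $p=b+1$,
\[
\|\Pi^+-\Pi^-\|_{(2\tau)}\le C\tau^{D+1}+C\eta m^{-b/2}\le Cc_1k^{-1/2}.
\]
By Lemma~\ref{lem:div}, the Kullback--Leibler divergence between the $K$-fold products is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality and Lemma~\ref{lem:red} give $\mathcal R\ge c\beta\tau\varrho$, as required.
\end{proof}

For part (b) we track discrepancies as polynomials. Let $\Phi_\Lambda(\xi):=\int e^{\inner g\xi}d\Lambda(g)$ for $\xi\in E_M$. Its homogeneous part of degree $d$ is $\inner{T_d(\Lambda)}{\xi^{\otimes d}}/d!$. Accordingly, for functions of $\xi$, the symbol $\equiv$ means equality of Taylor polynomials of degree $D$ at the origin.

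For a dyadic interval $I\subset[0,1]$, put $e_I:=|I|^{-1/2}\mathbf 1_I$ and $\xi_I:=\inner{e_I}\xi$. For a power of two $s\le M$, let $\mathcal P_s$ be the set of linear combinations of monomials
\[
\xi_{I_1}\cdots\xi_{I_d},\qquad0\le d\le D,\quad|I_i|\ge1/s,
\]
with coefficients whose absolute values sum to at most $1$. These sets increase with $s$ and are closed under multiplication modulo $\equiv$. Finally, let $A_p:=\{-1,0,1,\dots,p-2\}$.

\begin{lemma}[One round]\label{lem:round}
Let $p\ge4$, $s^2\le M$ and $Q\in\mathcal P_s$. There is a signed measure $\Lambda$, carried by functions with values in $\sqrt s\,A_p$ and at most $s^2$ segments, such that
\[
|\Lambda|+\|\Lambda\|_{(1)}\le C,\qquad Q\equiv\Phi_\Lambda+Q',\qquad Q'\in Cs^{2-p/2}\,\mathcal P_{s^2},\qquad Q'(0)=0.
\]
Here $C$ depends only on $p$ and $D$.
\end{lemma}
\begin{proof}
\emph{Reduction to exponentials.} The monomial $\xi_{I_1}\cdots\xi_{I_d}$ is the coefficient of $z_1\cdots z_d$ in $\sum_{j\le D}(\sum_iz_i\xi_{I_i})^j/j!$. It is therefore a linear combination of the values of this polynomial on the grid $z\in\{0,D^{-2},\dots,D^{-1}\}^d$, with coefficients depending only on $d$ and $D$. So it suffices to treat $Q\equiv e^{\inner g\xi}$, where $g=\sum_iz_ie_{I_i}$, $z_i\ge0$ and $\sum_iz_i\le1$. For such $g$ we have $\|g\|\le1$ and $0\le g\le\sqrt s$, and the Taylor polynomial of $e^{\inner g\xi}$ lies in $e\,\mathcal P_s$.

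From now on $I$ ranges over the $s^2$ dyadic cells of length $s^{-2}$. Write $g=\sqrt s\,v_I$ on $I$, with $v_I\in[0,1]$. Then
\[
\inner g\xi=\sum_Iv_I\xi_I/\sqrt s,\qquad\sum_Iv_I^2/s=\|g\|^2\le1.
\]

\emph{Construction.} Let $\lambda_v$ be the signed measure on $A_p$ with $\int x^jd\lambda_v=v^j$ for $0\le j<p$. Its weights are bounded uniformly in $v\in[0,1]$. Fix a distribution $w$ with mean zero and support $A_p$. For some $t_0=t_0(p)\in(0,1)$, the measure $(1-t)w+t\lambda_v$ is a distribution whenever $0\le t\le t_0$ and $v\in[0,1]$.

Let $\Pi_t$ be the product measure under which the value on cell $I$ is $\sqrt s\,x_I$, with $x_I\sim(1-t)w+t\lambda_{v_I}$. For $t\le t_0$, the mean of $x_I$ is $tv_I$, and so
\[
\|\Pi_t\|_{(1)}^2=\prod_I\sum_{j\ge0}\frac{(\E x_I^j)^2}{s^jj!}\le\prod_I\Big(1+\frac{v_I^2}s+\frac C{s^2}\Big)\le C.
\]
Let $\Lambda$ be the right-hand side of \eqref{eq:extra}. Then $|\Lambda|+\|\Lambda\|_{(1)}\le C$ and $\Phi_\Lambda\equiv\Phi_{\Pi_1}$.

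\emph{Remainder.} We have
\[
\Phi_{\Pi_1}(\xi)=e^{\inner g\xi}\prod_I(1+R_I),\qquad
R_I=\sum_{j\ge p}\frac{\xi_I^j}{s^{j/2}j!}\int(x-v_I)^j\,d\lambda_{v_I}(x).
\]
The Taylor polynomial of $R_I$ lies in $Cs^{-p/2}\mathcal P_{s^2}$. Since $p\ge4$, we have $(1+Cs^{-p/2})^{s^2}-1\le C's^{2-p/2}$. The Taylor polynomial $Q'$ of $e^{\inner g\xi}\big(1-\prod_I(1+R_I)\big)$ thus has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $D:=2^{J+1}$. Let $s_0$ be the largest power of two with $s_0^{2^Jp/2}\le k$, and put $s_{j+1}:=s_j^2$. Then
\[
ck\le s_J^{p/2}\le k,\qquad s_J^2\le k^{4/p}\le N/k\le M.
\]
With a small constant $c_1$ to be chosen, set $\beta:=c_1s_0^{-2}$ and $\tau:=c_1k^{-1/D}$. Since $p\ge8$, we have $\beta\ge c_1k^{-1/D}$, and hence $\beta\tau\ge c_1^2k^{-2^{-J}}$. The constants $C$ below do not depend on $c_1$.

Let $\Theta^+$ and $\Theta^-$ be the point masses at the constant functions $0$ and $\beta$. The Taylor polynomial $Q_0$ of $\Phi_{\Theta^+-\Theta^-}=1-e^{\beta\xi_{[0,1]}}$ lies in $2c_1s_0^{-2}\mathcal P_{s_0}$ and vanishes at $0$.

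Apply Lemma~\ref{lem:round} successively with $s=s_0,\dots,s_J$, using the alphabet $A_8$ in the rounds $j<J$ and $A_p$ in round $J$. A round with $A_8$ gains the factor $s_j^{-2}$, and $s_j^{-2}\cdot s_j^{-2}=s_{j+1}^{-2}$. By induction, for $0\le j\le J$,
\[
Q_j\equiv\Phi_{\Lambda_j}+Q_{j+1},\qquad Q_j\in Cc_1s_j^{-2}\,\mathcal P_{s_j},\qquad|\Lambda_j|+\|\Lambda_j\|_{(1)}\le Cc_1s_j^{-2}.
\]
The last remainder satisfies $Q_{J+1}\in Cc_1s_J^{-p/2}\mathcal P_{s_{J+1}}$, and every $Q_j$ vanishes at $0$.

It follows that $\Gamma:=\sum_j\Lambda_j$ has total mass zero. Its positive and negative parts $\Gamma_+,\Gamma_-$ have a common mass $\gamma\le C\beta$. Define
\[
\Pi^+:=\frac{\Theta^++\Gamma_-}{1+\gamma},\qquad\Pi^-:=\frac{\Theta^-+\Gamma_+}{1+\gamma}.
\]
We check the conditions of Lemma~\ref{lem:red} with $S^+=\{0\}$ and $S^-=\{\beta\}$.

All the alphabets contain $0$, so at most $2+7J+(p-1)\le h$ values occur. Under either prior, the expected number of segments is at most $1+\sum_j|\Lambda_j|s_j^2\le1+Cc_1$. Thus (i) and (ii) hold for small $c_1$.

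For (iii), let $\Omega:=\Theta^+-\Theta^--\Gamma=(1+\gamma)(\Pi^+-\Pi^-)$. Then $\|\Omega\|_{(1)}\le C$ and $\Phi_\Omega\equiv Q_{J+1}$. Each monomial of $Q_{J+1}$ corresponds to a symmetrized tensor product of unit vectors, so $\|T_d(\Omega)\|\le Cc_1/k$ for $d\le D$. Splitting the series for the norm at degree $D$ gives
\[
\|\Omega\|_{(\tau)}\le Cc_1/k+\tau^{D+1}\|\Omega\|_{(1)}\le Cc_1/k.
\]
By Lemma~\ref{lem:div}, the total variation distance in (iii) is at most $CKc_1/k$, which is below $1/2$ for small $c_1$. Hence $\mathcal R\ge c\beta\tau\varrho\ge c\varrho k^{-2^{-J}}$.

Finally, both priors use the same set of values, and all levels are at most $\sigma\tau p\sqrt{s_J/M}\le\sigma$ in modulus. This justifies the remarks at the end of Section~5.
\end{proof}

\section*{Appendix D: Separated Levels}
\stepcounter{section}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, upper bound]
Let $\Delta=1$ and $H(P,Q):=\E\hat H(P,Q)=N^{-1}\sum_tP(\bar f^*_{t,L})Q(\bar f^*_{t,L'})$.

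\emph{Variance.} Take $P=x^i$ with $i\le h$ and $Q=x^j$ with $j<h$. Let $X_t$ and $X_t'$ be the centred versions of $P_L(\bar Y^{(1)}_{t,L})$ and $Q_{L'}(\bar Y^{(2)}_{t,L'})$. At noise variance $v$, the Hermite estimator of $P(x)$ has variance $\sum_{l\ge1}P^{(l)}(x)^2v^l/l!$. Hence
\[
\E X_t^2\le C\frac{\sigma^2}L\Big(1+\frac{\sigma^2}L\Big)^{h-1},\qquad
\E X_t'^2\le C\frac{\sigma^2}{L'}\Big(1+\frac{\sigma^2}{L'}\Big)^{h-2}.
\]
Write
\[
\hat H-H=\frac1N\sum_tX_t\,Q_{L'}(\bar Y^{(2)}_{t,L'})+\frac1N\sum_tP(\bar f^*_{t,L})\,X_t'.
\]
The two copies are independent, so each term of the first sum is correlated with fewer than $2L$ terms. Each term of the second sum is correlated with fewer than $2L'$ terms. Since $L'\asymp N/k$, we get $\E(\hat H-H)^2\le CV(L)^2$. Therefore
\[
\Xi:=\pi_L+\max_{i\le h,\,j<h}|\hat H(x^i,x^j)-H(x^i,x^j)|
\]
satisfies $\E\Xi\le C(\pi_L+V(L))$.

\emph{Identification.} The polynomial $\omega_{\mu_{f^*}}$ vanishes at the average of every window on which $f^*$ is constant. By \eqref{eq:pi}, the criterion in \eqref{eq:sepest} is thus at most $C\Xi$ at $\mu_{f^*}$, and hence also at $\hat\mu$. With $\hat\omega:=\omega_{\hat\mu}$, this gives
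\begin{equation}\label{eq:mom}
|H(\hat\omega,x^j)|+\Big|\int x^j\,d(\hat\mu-\mu_{f^*})\Big|\le C\Xi,\qquad0\le j<h.
\end{equation}
Let $z:=\max_j|\hat\omega(\theta_j)|$. Let $Q$ be the polynomial of degree less than $h$ with $Q(\theta_j)=\sign\hat\omega(\theta_j)$ for all $j$. By separation its coefficients are bounded, and $|Q|\le C_1(h,B)$ on $[-B,B]$. Replacing first $\bar f^*_{t,L}$ and then $\bar f^*_{t,L'}$ by $f_t^*$, we obtain
\[
H(\hat\omega,Q)\ge\frac1N\sum_t|\hat\omega(f_t^*)|-2C_1\pi_{L'}z-C\pi_L\ge\Big(\frac1{2h}-2C_1c_0\Big)z-C\pi_L.
\]
With $c_0=1/(8hC_1)$, \eqref{eq:mom} yields $z\le C\Xi$.

The roots of $\hat\omega$ are $1$-separated, so $|\hat\omega(x)|\ge2^{1-h}\min_l|x-\hat\theta_l|$. Each $\theta_j$ is thus within $C\Xi$ of a root. If $C\Xi<1/2$, these roots are distinct and in the same order, so $\max_j|\hat\theta_j-\theta_j|\le C\Xi$. Applying the moment bound in \eqref{eq:mom} to the Lagrange basis at $\theta_1,\dots,\theta_h$ shows that the masses also differ by at most $C\Xi$. Both losses are always at most $2B$. They are therefore at most $C\min\{1,\Xi\}$, whose expectation is at most $C\varepsilon^*$.
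\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, lower bound]
Now let $L:=\lceil\varepsilon^*N/(2k)\rceil\le N/k$. Since $\pi_L\le\varepsilon^*/2$, we have
\begin{equation}\label{eq:bal}
\varepsilon^*\le2V(L),\qquad\varepsilon^*\le2Lk/N.
\end{equation}
Put $\lambda:=L\Delta^2/\sigma^2$ and $u_j:=2j-h-1$ for $j\in\llbracket1,h\rrbracket$.

If $\lambda>1$, then \eqref{eq:bal} gives $\Delta\varepsilon^*\le C\sigma/\sqrt N$. Take a signal with $h$ segments of nearly equal length at the levels $\Delta u_j$, and compare it with its shift by $c\Delta\varepsilon^*$. Lemma~\ref{lem:lecam} gives the claim. Assume from now on that $\lambda\le1$.

\emph{Two sets of levels.} Let $\omega(x):=\prod_j(x-u_j)$, and let $P$ be the polynomial of degree less than $h$ with $P(u_j)=1/\omega'(u_j)$. Divided differences of order $h-1$ annihilate polynomials of lower degree, so
\begin{equation}\label{eq:orth}
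\sum_jP(u_j)Q(u_j)=0\qquad\text{if }\deg Q\le h-2.
\end{equation}
For small $t>0$, the polynomial $\omega+tP$ has real roots $u_j'=u_j-t/\omega'(u_j)^2+\mathcal O(t^2)$. Put $\eta:=\varepsilon^*/512$ and $t:=c_1\eta$, with $c_1$ small.

Let $w$ be uniform on $\{u_1,\dots,u_h\}$ and put $\nu_j:=(1-\eta)\delta_{u_j}+\eta w$. Let $\nu_j'$ be the measure on $\{u_1',\dots,u_h'\}$ with the same moments as $\nu_j$ up to order $h-1$. Its weights differ from those of $\nu_j$ by at most $Ct$. For small $c_1$ it is therefore a distribution, with $\nu_j'(\{u_j'\})\ge1-2\eta$. The moments of order $i$ of $\nu_j$ and $\nu_j'$ differ by at most $Ct(2h)^i$.

Let $m:=\lceil64N/(kL)\rceil$ and $M:=mL\in[64N/k,65N/k]$. On $E_M$ define
\[
\Pi:=\frac1h\sum_j\nu_j^{[m]},\qquad\Pi':=\frac1h\sum_j\nu_j'^{[m]}.
\]
Under each prior, concatenate $K:=\lceil N/M\rceil$ independent blocks $\Delta g$ and keep the first $N$ entries. For $k\ge65$ we have $K\le k/32$ and $Km\le2N/L$.

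\emph{Membership in the class.} A cell differs from the main level of its block with probability at most $2\eta$. By \eqref{eq:bal}, the expected number of segments is at most $K+4\eta Km\le k/16$. The fraction of the sample at each level has mean $1/h+\mathcal O(t)$. Its variance is at most $65/k$, because the blocks are independent. For $k\ge k_0$, the signal thus belongs to the class with probability at least $7/8$. The two sets of levels are at distance at least $ct\Delta$ from each other.

\emph{Moment matching.} We claim that $T_d(\Pi)=T_d(\Pi')$ for $d\le2h-2$. An entry of $T_d(\Pi)$ has the form $h^{-1}\sum_j\prod_l\int x^{i_l}d\nu_j$, with $\sum_li_l=d$. If every $i_l<h$, the corresponding entry for $\Pi'$ is the same. Otherwise exactly one exponent, say $i$, is at least $h$. Let $Q_i$ be the quotient of $x^i$ by $\omega+tP$, which has degree $i-h\le h-2$. The remainder has degree less than $h$, so by \eqref{eq:orth},
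\[
\int x^i\,d(\nu_j-\nu_j')=\int(\omega+tP)Q_i\,d\nu_j=t(1-\eta)P(u_j)Q_i(u_j).
\]
The other factors are common to the two priors. Their product is a polynomial in $u_j$ of degree at most $d-i$. Since $(i-h)+(d-i)\le h-2$, the sum over $j$ vanishes by \eqref{eq:orth}.

\emph{Divergence.} A block corresponds to the amplitude $\tau=\sqrt{m\lambda}$. If $\tau\le1$, then Lemmas~\ref{lem:div} and~\ref{lem:prod} and \eqref{eq:scale} bound the divergence for one block by
\[
C\tau^{4h-2}\|\Pi-\Pi'\|_{(2)}^2\le Ct^2\tau^{4h-2}m^{1-h}=Ct^2m\lambda^h\tau^{2h-2}.
\]
If $\tau>1$, use convexity of the divergence to condition on $j$. The $m$ cells are then independent, each with amplitude $\sqrt\lambda\le1$. The same three bounds applied to a single cell give $Ct^2\lambda^h$ per cell. In both cases the total divergence is at most
\[
Ct^2\,\frac NL\,\lambda^h\min\Big\{1,\frac{N\Delta^2}{k\sigma^2}\Big\}^{h-1}\le\frac{Ct^2}{V(L)^2}\le Cc_1^2,
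\]
where the last step uses \eqref{eq:bal}. Pinsker's inequality and Lemma~\ref{lem:lecam} give $\mathcal R_\Delta\ge ct\Delta\ge c\Delta\varepsilon^*$. The same priors apply to the loss $\max_j|\hat\theta_j-\theta_j|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Put $v:=\sigma/(\Delta\sqrt N)\le k^{-1/2}$. Then $V(L)\asymp v+G(L)$, where $G(L):=v(Nv^2/L)^{(h-1)/2}$. Let $L_0$ be the positive real solution of $G(L_0)=L_0k/N$. The common value is $v(kv)^{(h-1)/(h+1)}$, which is at most $1$.

If $L_0\ge1$, the minimum of $\pi_L+G(L)$ has this order. Indeed, $L=\lceil L_0\rceil$ gives the upper bound, while $\pi_L\ge L_0k/N$ for $L\ge2L_0$ and $G(L)\ge cG(L_0)$ for $L<2L_0$. If $L_0<1$, then $G(1)<k/N\le\pi_L$ for all $L\ge2$, so the minimum is $G(1)=v(\sigma/\Delta)^{h-1}$. In both cases $\varepsilon^*\asymp v+\min\{G(1),G(L_0)\}$, which is the stated formula.
\end{proof}

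\end{document}
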